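# ON THE COST OF ITERATED MINIMIZATION WITH STRONGLY STABLE PHASES

Claude

*Autonomous unpublished manuscript*

A function of $n=n_1+\dots+n_k$ variables can be minimized by eliminating $k\ge2$ blocks of variables in turn. We consider smooth unconstrained problems in which every phase is strongly convex with modulus $1$, and the objective and all marginal functions have Hessians bounded by $\kappa$. The objective may be nonconvex. We count the evaluations needed to locate the minimum point within $\varepsilon$, starting at distance at most $1$. For fixed $k$, $\kappa\ge n^{Ck^2}$ and $\varepsilon\le1/\kappa$, this number has the exact order $n_1\cdots n_k(\log\kappa)^{k-1}\log(1/\varepsilon)$. Iterated minimization attains this order using gradients only. No randomized method improves on it, even if each evaluation returns all derivatives. Thus the block dimensions multiply, whereas for convex objectives they add. Moreover, with $n$ scalar phases, $\kappa=20$ and $\varepsilon=2^{-n}$, at least $2^{n^{1/3}}$ evaluations are necessary for large $n$.

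*Key words.* Iterated minimization, strong stability, marginal function, oracle complexity, lower bounds.

## 1. Introduction.

Consider the problem

$$\min\{f(z)\mid z=(x_1,\dots,x_k)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}=\mathbb R^n\},\qquad k\ge2. \tag{P}$$

Write $y_i=(x_{i+1},\dots,x_k)$, so that $y_0=z$ and $y_k$ is empty. Starting from $\phi_0=f$, phase $i$ of iterated minimization forms the marginal function

$$\phi_i(y_i)=\min_{x_i}\phi_{i-1}(x_i,y_i),\qquad i=1,\dots,k. \tag{1.1}$$

Jongen, Möbert and Tammer [13] justified this procedure locally for nonconvex problems whose first phase is strongly stable in the sense of Kojima [14]. They also showed that strong second-order conditions pass from the phases to (P) [13, Theorem 3.2]. In the absence of constraints, (P) is then strongly convex near its solution. One may hope for a global counterpart: if all phases are strongly stable everywhere, with uniform constants, then (P) should be about as easy as a convex problem. We show that it is not.

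For an unconstrained local minimum, strong stability means that the Hessian is positive definite. Accordingly, we let $f\in C^\infty(\mathbb R^n)$ and $\kappa\ge2$, and we require successively for $i=1,\dots,k$ that

$$D^2_{x_i}\phi_{i-1}\succeq I,\qquad \|D^2\phi_{i-1}\|\le\kappa\qquad\text{everywhere}. \tag{1.2}$$

Norms are Euclidean norms or the corresponding operator norms. Under (1.2), phase $i$ has a unique solution $\hat x_i(y_i)$. By the implicit function theorem, $\hat x_i$ is smooth and $\kappa$-Lipschitz, and

$$D\phi_i(y_i)=D_{y_i}\phi_{i-1}(\hat x_i(y_i),y_i). \tag{1.3}$$

Hence $f$ has exactly one stationary point $z^*$, which is its global minimum point. Let $\mathcal F(n_1,\dots,n_k;\kappa)$ be the class of all such $f$ with $|z^*|\le1$.

**EXAMPLE.** For $f(x,y)=x^2+y^2+\frac12(1-\cos x)\cos10y$ we have $\hat x(y)=0$ and $\phi_1(y)=y^2$. This function belongs to $\mathcal F(1,1;110)$. It is not convex, since $D_y^2f(\pi,0)=-98$.

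A *query* at $z$ returns $f(z)$ and the partial derivatives of all orders at $z$. A *method* chooses its queries and its output as measurable functions of the earlier answers and a random seed. Let $N(n_1,\dots,n_k;\kappa,\varepsilon)$ be the least number of queries with which some method, for every $f$ in the class, outputs a point within $\varepsilon$ of $z^*$ with probability at least $1/2$. We study two questions.

*Problem I.* When the phases are nested, their costs multiply. Can a method that works on all variables at once avoid this?

*Problem II.* Suppose that all phases are one-dimensional and $\kappa$ is an absolute constant. Is $N$ bounded by a polynomial in $n$ and $\log(1/\varepsilon)$?

Both answers are negative. In §2 we prove, with an absolute constant $C$, that

$$(Ck)^{-k}\le\frac{N(n_1,\dots,n_k;\kappa,\varepsilon)}{n_1\cdots n_k\,(\log\kappa)^{k-1}\log(1/\varepsilon)}\le(Ck)^k\qquad\text{if }\kappa\ge n^{Ck^2},\ \ \varepsilon\le1/\kappa. \tag{1.4}$$

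For two phases, as in [13], the order is $n_1n_2\log\kappa\log(1/\varepsilon)$. The convex members of the same class need only $O((n_1+n_2)\log(1/\varepsilon))$ queries. In §3 we deduce a superpolynomial lower bound for Problem II.

For one convex phase, the order $n\log(1/\varepsilon)$ goes back to Nemirovski and Yudin [16]. Braun, Guzmán and Pokutta [2] proved it for randomized methods and arbitrary local oracles in the nonsmooth case. Two-block minimization of jointly convex functions is treated in [9], [15]. The bilevel lower bounds of [4], [12] concern the dependence on condition numbers when the dimension is unrestricted.

The closest analogue of (1.4) known to us concerns Tarski fixed points. There, nested bisection is optimal in dimension two [7] but not in higher dimensions [8]. For the class considered here, nesting is optimal for every fixed number of phases. We know of no earlier lower bound for this class that contains the product of the dimensions.

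## 2. Problem I: The costs of the phases multiply.

The letter $C$ denotes absolute constants, which may change from line to line. We begin with the upper bound. It nests the centre of gravity method with inexact gradients, which is a standard idea (cf. [9], [16]).

**LEMMA 2.1.** *Let $\psi\in C^2(\mathbb R^d)$ satisfy $I\preceq D^2\psi\preceq\kappa I$, and let its minimum point $\hat x$ satisfy $|\hat x|\le R$. Let $0<\eta\le R$. Suppose that a request at $x$ returns a vector $\gamma$ with $|\gamma-D\psi(x)|\le\eta$. Then one can make at most $1+3d\log(2\kappa R/\eta)$ requests, all in the ball $|x|\le2R$, so that the last one satisfies $|x-\hat x|\le5\kappa\eta$.*

**PROOF.** Start with the ball of radius $2R$, and make each request at the centroid $x$ of the current body. If $|\gamma|\le4\kappa\eta$, stop. In that case $|x-\hat x|\le|D\psi(x)|\le5\kappa\eta$.

Otherwise intersect the body with $\{w\mid\gamma\cdot(w-x)\le0\}$. Here $\Delta=|x-\hat x|$ exceeds $3\eta$. For $|w-\hat x|\le\eta/\kappa$ we therefore have

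$$\gamma\cdot(x-w)\ge\Delta^2-\eta\Delta-(\kappa\Delta+\eta)\eta/\kappa>0.$$

So the body always contains the ball of radius $\eta/\kappa$ about $\hat x$. By Grünbaum's theorem [10], a cut through the centroid retains at most the fraction $1-1/e<e^{-1/3}$ of the volume. This bounds the number of cuts. ∎

For every $z$ we have $|y_{i-1}-y_{i-1}^*|\le(1+\kappa)|y_i-y_i^*|+|x_i-\hat x_i(y_i)|$. Consequently,

$$|z-z^*|\le(1+\kappa)^k\max_i|x_i-\hat x_i(y_i)|. \tag{2.1}$$

**THEOREM 2.1.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/\kappa$. For every $f\in\mathcal F(n_1,\dots,n_k;\kappa)$, a deterministic iterated minimization method finds a point within $\varepsilon$ of $z^*$ with at most*

$$(Ck)^k\,n_1\cdots n_k\,(\log\kappa)^{k-1}\log(1/\varepsilon)$$

*evaluations of $Df$.*

**PROOF.** Suppose that a point within distance $R$ of $z^*$ is known, and take it as the origin. Put

$$K=6\kappa^2,\qquad R_i=K^{k-i}R,\qquad \eta_i=K^{i-2k-1}R.$$

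We define procedures $\mathcal A_0,\dots,\mathcal A_k$. Given $y_i$ with $|y_i-y_i^*|\le R_i$, the procedure $\mathcal A_i$ returns $x_1,\dots,x_i$ and an approximation to $D\phi_i(y_i)$ with error at most $\eta_i$. The procedure $\mathcal A_0$ is one evaluation of $Df$.

For $i\ge1$ we have $|\hat x_i(y_i)|\le R+\kappa R_i\le2\kappa R_i$. Apply Lemma 2.1 to $\phi_{i-1}(\cdot,y_i)$ with radius $2\kappa R_i$ and error $\eta_{i-1}$, answering the requests by $\mathcal A_{i-1}$. This is permitted, since the requested points lie within $4\kappa R_i+R+R_i\le R_{i-1}$ of $y_{i-1}^*$. The number of requests is at most $Ckn_i\log\kappa$.

The last request $x_i$ satisfies $|x_i-\hat x_i(y_i)|\le5\kappa\eta_{i-1}\le\eta_k$. Return it, together with the blocks $x_1,\dots,x_{i-1}$ and the $y_i$-part of the gradient supplied by that last call. By (1.3), the gradient error is at most $(1+5\kappa^2)\eta_{i-1}\le\eta_i$.

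By (2.1), the point returned by $\mathcal A_k$ is within $R/\kappa$ of $z^*$. Its cost is at most $\prod_i(Ckn_i\log\kappa)$. Start with $R=1$ and repeat $\lceil\log(1/\varepsilon)/\log\kappa\rceil$ times. ∎

**REMARK 2.1.** By (1.2) and (1.3),

$$|x_i-\hat x_i(y_i)|\le|D\phi_{i-1}(y_{i-1})|,\qquad|D\phi_i(y_i)|\le(1+\kappa)|D\phi_{i-1}(y_{i-1})|.$$

Also, $f(z)-f(z^*)\ge\frac12\sum_i|x_i-\hat x_i(y_i)|^2$. Thus (2.1) gives

$$|z-z^*|\le(1+\kappa)^{2k}\min\Bigl\{|Df(z)|,\ \sqrt{2(f(z)-f(z^*))}\Bigr\}. \tag{2.2}$$

If $f$ is convex, then $t$ steps of the ordinary centre of gravity method on the unit ball give $f(z)-f(z^*)\le2\kappa(1-1/e)^{t/n}$ (cf. [16]). Hence $O(n(\log(1/\varepsilon)+k\log\kappa))$ queries suffice for the convex members of the class.

We turn to the lower bound. In our functions, the phases after phase $i$ are visible only in a thin neighborhood of the graph of $\hat x_i$. This graph varies randomly on a scale much finer than the one on which the later phases carry information. Each informative query for phase $i+1$ therefore requires the solution of a new instance of phase $i$.

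Let $m$ be an integer that exceeds a sufficiently large absolute constant and satisfies

$$(nm)^k\le2^m. \tag{2.3}$$

Put

$$\rho=1/16,\qquad\lambda=\rho^{-2m}=2^{8m},\qquad r=\lambda^{-2}.$$

Then $(nm)^k\le\lambda^{1/8}$ and $nm\le\lambda^{1/16}$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. In every dimension put $\chi(u)=\chi_0(|u|)$. The gradient and Hessian of $\chi$ are bounded by $C$.

We first construct a single phase in $\mathbb R^d$, $d\le n$. Its parameters are the *digits* $\xi=(\xi_{j\nu})\in\Xi_d=[-1,1]^{m\times d}$, where $j$ is called the *level*. Define

$$a^j_\nu(\xi)=\sum_{l\le j}\rho^l\xi_{l\nu},\qquad a=a^m,\qquad Z_{j\nu}(u,\xi)=\rho^{-j}|u_\nu-a^j_\nu(\xi)|,\qquad\bar Z_j=\max_\nu Z_{j\nu}.$$

Note that $|a|\le\sqrt d/15$, and that $|a^l_\nu-a^j_\nu|\le\rho^j/15$ for $l\ge j$.

**LEMMA 2.2.** *There is a smooth function $G(u,\xi)$ with the following properties on $\mathbb R^d\times\Xi_d$.*

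*(a) $D_u^2G\succeq2rI$.*

*(b) $G=|u|^2$ if $|u|\ge\lambda$, and $G=|u-a(\xi)|^2$ if $|u-a(\xi)|\le r$.*

*(c) The function $W=G-|u|^2$ and its first and second derivatives in $(u,\xi)$ are bounded by $\lambda^C$.*

*(d) Let $1\le j\le m$ and $S\subset\{1,\dots,d\}$. On the relatively open set given by*

$$\bar Z_j>1/3,\qquad Z_{j\nu}<\bar Z_j-1/\lambda\quad(\nu\in S), \tag{2.4}$$

*we have $|u-a(\xi)|>r$. On this set $G$ coincides with a function of $u$, the digits of level less than $j$, and the digits $\xi_{j\nu}$ with $\nu\notin S$.*

**PROOF.** We use the regularized maximum (cf. [6, Chapter I, §5])

$$\operatorname{smax}(t_1,t_2,\dots)=\mathbb E\max_l\,(t_l+\lambda^{-3}\omega_l),$$

where the $\omega_l$ are independent and have a fixed smooth even density supported in $[-1,1]$. This function is smooth and convex. Its gradient is a probability vector, and its second partial derivatives are bounded by $C\lambda^3$. Arguments lying more than $2\lambda^{-3}$ below the largest one can be deleted, and $\operatorname{smax}(t_1)=t_1$.

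Let $H(u)=H_0(|u|)$, where $H_0''=2\chi_0$ and $H_0(0)=H_0'(0)=0$. Then $H$ is smooth and convex, with bounded gradient and Hessian. It satisfies $0\le H(u)\le4|u|$, and $H(u)=|u|^2$ for $|u|\le1$. Let $G$ be the regularized maximum of the $2md+2$ functions

$$\begin{aligned}
P^\pm_{j\nu}&=r|u|^2+\rho^j\bigl(\pm(u_\nu-a^j_\nu)-\rho^j/6\bigr),\\
P_{\rm in}&=r|u-a|^2+(1-r)r^2H((u-a)/r),\\
P_{\rm out}&=|u|^2-\lambda\chi(2u/\lambda).
\end{aligned}$$

Each of them has $u$-Hessian at least $2rI$, which proves (a).

If $|u|\ge\lambda$, then $P_{\rm out}=|u|^2$ and all other functions are at most $|u|^2/2$. If $|u-a|\le r$, then $P_{\rm in}=|u-a|^2$, $P_{\rm out}\le-1$ and $Z_{j\nu}\le1/12$. In the latter case $P^\pm_{j\nu}\le rd-1/(12\lambda)<-2\lambda^{-3}$. This proves (b). Assertion (c) follows from (b) and the chain rule on $|u|\le\lambda$.

Now assume (2.4), and subtract $r|u|^2$ from all the functions. The largest function of level $j$ has the value

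$$\rho^{2j}(\bar Z_j-1/6)\ge\rho^{2j}\bar Z_j/2.$$

Those of level $j$ with $\nu\in S$ are smaller by more than $\rho^{2j}/\lambda\ge\lambda^{-2}$.

For $l\ge j$ we have $|u_\nu-a^l_\nu|\le2\rho^j\bar Z_j$. Hence the functions of level $l>j$ are at most $\rho^{2j}\bar Z_j/8$. Likewise,

$$P_{\rm in}-r|u|^2\le(2r|a|+4r)|u-a|\le10\,dr\rho^j\bar Z_j\le\rho^{2j}\bar Z_j/8.$$

These functions lie at least $1/(8\lambda)$ below the maximum.

We may thus delete $P_{\rm in}$, all levels above $j$, and the $P^\pm_{j\nu}$ with $\nu\in S$. The remaining functions contain only the digits named in (d). Finally, $|u-a|\ge\rho^j(\bar Z_j-1/15)>r$. ∎

Next we couple the phases. Let $p$ be a sufficiently large absolute integer, and put

$$\Lambda=\lambda^p,\qquad s_i=\Lambda^{k-i},\qquad\delta_i=\Lambda^{-2(k-i)}.$$

Let $\xi^k\in\Xi_{n_k}$. For $i<k$, let $\xi^i(y_i)$ be a smooth map into $\Xi_{n_i}$ such that

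$$\xi^i(y_i)=0\quad\text{for }|y_i|\ge s_i,\qquad\|D^l\xi^i\|\le\Lambda^{(2k-1)l}\quad(l=1,2). \tag{2.5}$$

Using Lemma 2.2 in the appropriate dimensions, define $V_k(x_k)=W(x_k,\xi^k)$ and, for $i<k$,

$$\begin{aligned}
V_i(x_i,y_i)&=\chi(y_i/s_i)\,s_i^2\,W\bigl(x_i/s_i,\xi^i(y_i)\bigr)+\Gamma_i(x_i,y_i)\,V_{i+1}(y_i),\\
\Gamma_i(x_i,y_i)&=\chi\Bigl(\tfrac2r\bigl(x_i/s_i-a(\xi^i(y_i))\bigr)\Bigr).
\end{aligned} \tag{2.6}$$

Put $F_i(y_i)=|y_i|^2+V_{i+1}(y_i)$ for $0\le i<k$, and $F_k=0$.

**LEMMA 2.3.** *For $i=1,\dots,k$ the following hold.*

*(a) $V_i(y_{i-1})=0$ for $|y_{i-1}|\ge2\lambda s_i$.*

*(b) $D^2_{x_i}F_{i-1}\succeq2rI$ and $\|D^2F_{i-1}\|\le2r\Lambda^{6k}$.*

*(c) $F_i(y_i)=\min_{x_i}F_{i-1}(x_i,y_i)$, and the minimum is attained at $x_i=s_ia(\xi^i(y_i))$.*

**PROOF.** By downward induction, both terms of $V_i$ vanish unless $|x_i|\le\lambda s_i$ and $|y_i|\le2s_i$. This gives (a).

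Put $h=\Lambda^{-2k}$ and use the submultiplicative norm

$$\|V\|_h=\sup\bigl(|V|+h|DV|+\tfrac12h^2\|D^2V\|\bigr).$$

For $l=1,2$, the $l$th derivative of $(x_i,y_i)\mapsto(x_i/s_i,\xi^i(y_i))$ is bounded by $2(h\Lambda)^{-l}$. For large $p$, the chain rule therefore gives $\|\Gamma_i\|_h\le2$. By Lemma 2.2(c), it also bounds the norm of the first term of $V_i$ by $4\lambda^Cs_i^2\le\Lambda s_i^2/2$. Induction yields

$$\|V_i\|_h\le\Lambda s_i^2.$$

Hence $\|D^2F_{i-1}\|\le2+2\Lambda^{6k-1}\le2r\Lambda^{6k}$.

For $i=k$ the remaining assertions follow from Lemma 2.2(a), (b). Let $i<k$ and fix $y_i$.

If $|y_i|\ge s_i$, then $\xi^i(y_i)=0$ and $V_{i+1}(y_i)=0$. In this case $F_{i-1}-|y_i|^2$ is a convex combination of $|x_i|^2$ and $s_i^2G(x_i/s_i,0)$, and the assertions follow.

If $|y_i|<s_i$, then

$$F_{i-1}=|y_i|^2+s_i^2G(x_i/s_i,\xi^i(y_i))+\Gamma_iV_{i+1}(y_i).$$

Off the support of $\Gamma_i(\cdot,y_i)$, the $x_i$-Hessian is at least $2rI$. On that support, the middle term has $x_i$-Hessian $2I$. The $x_i$-Hessian of the last term has norm at most

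$$C(rs_i)^{-2}\Lambda s_{i+1}^2=C\lambda^4/\Lambda\le1.$$

This proves (b). Near $x_i=s_ia(\xi^i(y_i))$ we have $F_{i-1}=F_i(y_i)+|x_i-s_ia(\xi^i(y_i))|^2$. Together with convexity in $x_i$, this proves (c). ∎

We now choose the digits at random. All variables $U$ below are independent and uniform on $[0,1]$. For the last phase put $\xi^k_{j\nu}=\sin2\pi U^k_{j\nu}$.

For $i<k$, let $n'$ be the dimension of $y_i$. Consider the $n'+1$ grids with vertex sets

$$\delta_i\Bigl(\mathbb Z^{n'}+\frac{t}{n'+1}(1,\dots,1)\Bigr),\qquad t=0,\dots,n'.$$

We call their open cells *cubes*. For each cube $q$ choose a smooth function $\beta_q$ with values in $[0,1]$ and compact support in $q$. We require $\beta_q=1$ at the points of $q$ whose distance from $\partial q$ is at least $\delta_i/(2n'+2)$. A product of one-dimensional cutoffs achieves this with $\|D^l\beta_q\|\le(Cn^2/\delta_i)^l$ for $l=1,2$.

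Each coordinate of a point $y$ is closer than $\delta_i/(2n'+2)$ to the corresponding hyperplanes of at most one grid. Since there are $n'+1$ grids, $\beta_q(y)=1$ for some $q$. Put

$$\xi^i_{j\nu}(y)=\sin\Bigl(2\pi\sum_q\beta_q(y)\,U^i_{j\nu q}\Bigr),$$

where the sum runs over the cubes contained in the ball $|y|\le s_i$. At most $n$ cubes contain any given point. Hence $\|D^l\xi^i\|\le(\lambda/\delta_i)^l$ for $l=1,2$, and (2.5) holds.

For each fixed $y$ with $|y|\le s_i/2$, the sum is uniform modulo $1$. Thus $\xi^i_{j\nu}(y)$, like $\xi^k_{j\nu}$, has the law of $\sin2\pi U$. Under this law an interval of length $t\le2$ has probability at most $\pi^{-1}\arccos(1-t)$. In particular, for every interval $E$,

$$\mathbb P(\sin2\pi U\in E)\le\sqrt{|E|},\qquad\mathbb P(\sin2\pi U\in E)\le\tfrac12\quad\text{if }|E|\le1. \tag{2.7}$$

The next lemma is the main step. Put

$$\bar x=a(\xi^k),\qquad T=\Bigl\lfloor\frac1{10}\prod_{i=1}^k\frac{mn_i}{18}\Bigr\rfloor.$$

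Then $\prod_i(mn_i/100)\le T\le\lambda^{1/8}$.

**LEMMA 2.4.** *Let a deterministic method make $T$ queries to the random function $F_0$. The probability that some query satisfies $|x_k-\bar x|\le2\lambda^{-3}$ is at most $1/8$.*

**PROOF.** We describe an observer who uncovers enough of the random variables to answer the queries, and we bound how much is uncovered.

*Step 1: Boxes and items.* For each $i<k$, partition the $y_i$-space by a cubical grid of mesh $\Lambda\delta_i$. Give this grid a uniform random shift, independent of everything else. Its cells are the *boxes* of phase $i$. Phase $k$ has a single box.

Call a query *good* if, for every $i<k$, its part $y_i$ has distance greater than $\delta_i$ from the boundary of its box. The queries do not depend on the shifts. Therefore

$$\mathbb P(\text{some query is not good})\le2Tkn/\Lambda. \tag{2.8}$$

From now on the shifts are fixed.

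An *item* $(j,\nu)$ of a box of phase $i<k$ is the family of variables $U^i_{j\nu q}$ with $q$ contained in that box. In phase $k$ it is the single variable $U^k_{j\nu}$. Distinct items are independent. At a good query, the germ of $\xi^i_{j\nu}$ is determined by item $(j,\nu)$ of the box containing $y_i$.

A box of phase $i<k$ is *relevant* if it lies in the ball $|y_i|\le s_i/2$. The box of phase $k$ is also relevant. By Lemma 2.3(a), $V_{i+1}$ vanishes in a neighborhood of every irrelevant box of phase $i$. The items of irrelevant boxes are revealed at the outset and are not counted below. A relevant box is *solved* when all its $mn_i$ items have been revealed.

The observer may *reveal* an item, or *test* whether it belongs to a set determined by the present knowledge. The *weight* of an unrevealed item is the original probability of the set of its values compatible with the tests so far. Every operation concerns one item. By induction on the operations, the unrevealed items are therefore conditionally independent given the observer's knowledge. Each has its original law conditioned on its compatible set.

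An item of a relevant box is revealed as soon as a test on it succeeds or its weight drops to $1/2$ or less. No other items of relevant boxes are revealed. Thus unrevealed items always have weight greater than $1/2$.

*Step 2: Sweeps and rounds.* Let $(x_i,y_i)$ be part of a good query that is known to the observer, with $y_i$ in a relevant unsolved box. Let $j$ be the lowest level at which this box has an unrevealed item. At $(x_i/s_i,\xi^i(y_i))$ we have

$$Z_{j\nu}=|c_\nu-\xi^i_{j\nu}(y_i)|,$$

where the numbers $c_\nu$ are known.

A *sweep* runs through thresholds $\tau$, starting at $1+\max_\nu|c_\nu|$ and decreasing in steps of $4/\lambda$. At each threshold it tests "$Z_{j\nu}>\tau$" for each unrevealed item of level $j$ in the box. After the first success, it completes the current threshold and the next one, and then stops. It also stops if the whole level has been revealed. Every sweep is finite, since tests with $\tau<0$ succeed.

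A test can succeed only if $\tau<Z_{j\nu}\le\tau+4/\lambda$. By (2.7) and the bound on the weights, its conditional probability of success is at most $8\lambda^{-1/2}$. At most $2n$ tests follow the first success. Hence the conditional expected number of successes in a sweep is at most $1+16n\lambda^{-1/2}\le2$.

After the sweep, let $S$ be the set of indices $\nu$ still unrevealed at level $j$. Suppose that $S\ne\emptyset$, and let $\tau$ be the last threshold. Then $Z_{j\nu}\le\tau$ for $\nu\in S$, while some revealed value exceeds $\tau+4/\lambda$. Moreover $\tau>1/2$, by (2.7) and the bound on the weights.

Whether or not $S$ is empty, $\bar Z_j$ is now known. Call the sweep *blocking* if $\bar Z_j>1/2$. For a blocking sweep,

$$\bar Z_j>1/2,\qquad Z_{j\nu}<\bar Z_j-4/\lambda\quad(\nu\in S). \tag{2.9}$$

After a sweep that is not blocking, all of level $j$ is revealed.

A *round* at $(x_i,y_i)$ consists of successive sweeps, until one is blocking or the box is solved. Each sweep after the first acts on a level of the box that has never been tested. By (2.7), it is blocking with conditional probability at least $1/2$. So the conditional expected number of sweeps in a round is at most $3$.

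Some items are revealed because of their weight. If a test has conditional success probability $\theta$, then failure multiplies the weight by $1-\theta$. For an item revealed without a success, the probabilities $\theta$ of its tests therefore sum to at least $1/2$. The expected sum of $\theta$ over all tests of a phase equals the expected number of successes in that phase. Hence the expected number of revealed items is at most three times the expected number of successes.

Let $\mathcal R_i$ and $\mathcal S_i$ be the total numbers of rounds and of solved boxes in phase $i$. Combining the three estimates, we obtain

$$mn_i\,\mathbb E\mathcal S_i\le18\,\mathbb E\mathcal R_i. \tag{2.10}$$

*Step 3: Answering a query.* If a query is not good, the observer stops permanently. Otherwise the observer starts with $i=1$ and applies the first rule that fits the box of phase $i$ containing $y_i$.

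1. If the box is irrelevant, finish.
2. If the box is solved, proceed to phase $i+1$.
3. If $i\ge2$ and a round of phase $i$ has already been played at a point in the same box of phase $i-1$ as $(x_i,y_i)$, finish.
4. Play a round at $(x_i,y_i)$. If the box is now solved, proceed to phase $i+1$. Otherwise finish.

Proceeding beyond phase $k$ also means finishing.

We claim that the observer then knows the germ of $F_0$ at the query. Suppose that the procedure finishes in phase $i$. The germs of the digits of all earlier phases are known, so by (2.6) it suffices to determine the germ of $V_i$. Under rule 1 the digits of phase $i$ are known, and $V_{i+1}$ vanishes nearby. If $i=k$ and the box is solved, then $V_k$ is known.

In the remaining cases the box is unsolved, and a round has been played at a point $(x_i',y_i')$ with

$$|(x_i',y_i')-(x_i,y_i)|\le\sqrt n\,\delta_i/\Lambda.$$

Indeed, the two points coincide under rule 4, and under rule 3 they lie in one box of mesh $\Lambda\delta_{i-1}=\delta_i/\Lambda$. Since the queries are good, $y_i'$ and $y_i$ lie in the same box of phase $i$. That box is unsolved, so the round ended with a blocking sweep. Let $j$ and $S$ belong to this sweep.

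As functions of $(x_i,y_i)$, the $Z_{j\nu}$ have Lipschitz constant at most $\rho^{-m}(1+\lambda/\delta_i)\le\lambda^2/\delta_i$. Their values at the two points therefore differ by at most $1/\lambda$. Thus (2.9) at $(x_i',y_i')$ implies (2.4) in a neighborhood of $(x_i,y_i)$. By Lemma 2.2(d), the function $W$ involves only revealed digits there, and $\Gamma_i$ vanishes there if $i<k$. This proves the claim.

In particular, the observer can compute the next query, as Step 2 requires.

*Step 4: Counting.* Clearly $\mathcal R_1\le T$. For $i\ge2$, rounds of phase $i$ are played only in solved boxes of phase $i-1$, and at most one is played in each. Hence $\mathcal R_i\le\mathcal S_{i-1}$. By (2.10),

$$\mathbb P(\text{the box of phase }k\text{ is ever solved})=\mathbb E\mathcal S_k\le T\prod_{i=1}^k\frac{18}{mn_i}\le\frac1{10}.$$

Consider a query made while this box is unsolved and the observer has not stopped. Some digit $\xi^k_{j\nu}$ is unrevealed. Condition on the observer's knowledge and on all other items. The event $|x_k-\bar x|\le2\lambda^{-3}$ then confines that digit to an interval of length at most $4\lambda^{-5/2}$. By (2.7), its conditional probability is at most $4\lambda^{-5/4}$.

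These estimates hold for every choice of the shifts. Together with (2.8), they bound the probability in the lemma by

$$2Tkn/\Lambda+\tfrac1{10}+4T\lambda^{-5/4}\le\tfrac18.\qquad∎$$

**REMARK 2.2.** Lemma 2.2 adapts the nested cubes of [16]. Local smoothing of maxima was used for lower bounds in [11], and a strongly convex version of the nested cubes appears in [17]. Examining coordinates in decreasing order, with ties broken by random perturbations, comes from [2]. Independent hard instances on different fibers occur in mixed-integer convex optimization [1], and factors that hide later variables occur in [3]. The additional ingredients here are the coupling (2.6), which keeps every marginal function explicit and strongly convex in its next block, and the counting across phases in Lemma 2.4.

Repeating the construction on successively smaller scales gives the answer to Problem I.

**THEOREM 2.2.** *There is an absolute constant $C_0$ such that, for $k\ge2$, $\kappa\ge n^{C_0k^2}$ and $0<\varepsilon\le1/\kappa$,*

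$$N(n_1,\dots,n_k;\kappa,\varepsilon)\ge(C_0k)^{-k}\,n_1\cdots n_k\,(\log\kappa)^{k-1}\log(1/\varepsilon).$$

**PROOF.** Take $m=\lfloor\log_2\kappa/(48pk)\rfloor$, so that $\Lambda^{6k}\le\kappa$. By choosing $C_0$ large, we make $m$ exceed any prescribed constant multiple of $k\log n$. Since $n\ge k\ge2$, this gives $n^k\le2^{m/2}$ and $m^k\le2^{m/2}$. Hence (2.3) holds.

*Step 1: A function that is quadratic near its minimum.* For $i<k$, replace $\xi^i(y_i)$ by

$$\bigl(1-\chi(\lambda^3(x_k-\bar x))\bigr)\,\xi^i(y_i).$$

Condition (2.5) is preserved, so the resulting functions $\tilde F_i$ satisfy Lemma 2.3. A method runs identically on $F_0$ and $\tilde F_0$ up to and including its first query with $|x_k-\bar x|\le2\lambda^{-3}$. Thus Lemma 2.4 also holds for $\tilde F_0$.

Let $\pi_i$ be the projection $z\mapsto y_i$, and put $\bar z=(0,\dots,0,\bar x)$. Where $|y_i-\pi_i\bar z|\le\lambda^{-3}$, the modified digits vanish. By Lemma 2.2(b), the first terms in (2.6) vanish there as well, and the factors $\Gamma$ equal $1$. Therefore $\tilde F_i(y_i)=|y_i-\pi_i\bar z|^2$ on this ball.

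Put $\Psi_i(y)=\Lambda^{-2k}\tilde F_i(\Lambda^ky)$ and $b=\Lambda^{-k}\bar z$. We have shown the following.

(i) The $\Psi_i$ satisfy the Hessian bounds of Lemma 2.3(b), and $\Psi_i=\min_{x_i}\Psi_{i-1}$. The minimizing $x_i$ and the point $b$ have norm at most $1/4$.

(ii) $\Psi_i(y)=|y|^2$ for $|y|\ge1/2$, and $\Psi_i(y)=|y-\pi_ib|^2$ for $|y-\pi_ib|\le1/\kappa$.

(iii) A deterministic method making $T$ queries to $\Psi_0$ comes within $1/\kappa$ of $b$ with probability at most $1/8$.

*Step 2: Nested copies.* Let $\ell=\lfloor\log(1/\varepsilon)/\log\kappa\rfloor\ge1$. Take independent copies $(\Psi^g_0,\dots,\Psi^g_k,b^g)$ for $g=1,\dots,\ell$. Starting from $w^0=0$ and $\Phi^0_i(y)=|y|^2$, define

$$w^g=w^{g-1}+\kappa^{1-g}b^g,$$

$$\Phi^g_i(y)=\Phi^{g-1}_i(y)+\kappa^{2-2g}\bigl(\Psi^g_i(v)-|v|^2\bigr),\qquad v=\kappa^{g-1}(y-\pi_iw^{g-1}).$$

The closed balls $B_g$ with centre $w^g$ and radius $\kappa^{-g}$ are nested. We claim that the $\Phi^g_i$ satisfy the Hessian bounds of Lemma 2.3(b), and that

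$$\Phi^g_i=\min_{x_i}\Phi^g_{i-1},\qquad\Phi^g_i(y)=|y-\pi_iw^g|^2\quad\text{on }\pi_iB_g. \tag{2.11}$$

This is clear for $g=0$. Assume it for $g-1$. Then $\Phi^g_i=\kappa^{2-2g}\Psi^g_i(v)$ for $|v|\le1$, and $\Phi^g_i=\Phi^{g-1}_i$ for $|v|\ge1/2$. The Hessian bounds and the second identity in (2.11) follow.

For the first identity, fix $y_i$ with its corresponding $v$. If $|v|\ge1/2$, then neither side has changed. If $|v|<1/2$, then by (i) the minimum point of the rescaled copy lies in the interior of $\pi_{i-1}B_{g-1}$. It is therefore a stationary point of the convex function $\Phi^g_{i-1}(\cdot,y_i)$, and the value there is $\Phi^g_i(y_i)$. This proves the claim.

Consequently, $f=\Phi^\ell_0/(2r)$ belongs to $\mathcal F(n_1,\dots,n_k;\kappa)$ and has the minimum point $w^\ell$. Since $\varepsilon\le\kappa^{-\ell}$, a successful output lies in $B_\ell$.

*Step 3: The costs of the copies add.* Consider a deterministic method that makes $M\le\ell T/2$ queries to $f$. Regard its output as query $M+1$, repeated indefinitely. Put $t_0=1$. For $g\ge1$, let $t_g\le\infty$ be the index of the first query in $B_g$.

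The functions $\Phi^\ell_0$ and $\Phi^g_0$ agree outside $B_g$. Hence $t_g$, and the query points up to and including query $t_g$, depend only on the first $g$ copies.

Fix the first $g-1$ copies and suppose that $t_{g-1}<\infty$. From query $t_{g-1}$ on, the run on $\Phi^g_0/(2r)$ is a deterministic method querying $\Psi^g_0$. By (iii), the event $t_g<t_{g-1}+T$ has conditional probability at most $1/8$.

Call $g$ *short* if $t_{g-1}<\infty$ and $t_g<t_{g-1}+T$. The expected number of short indices is at most $\ell/8$. If the method succeeds, then $t_\ell-t_0\le\ell T/2$, so at least $\ell/2$ indices are short. By Markov's inequality, this has probability at most $1/4$.

Averaging over the seed gives the same bound for randomized methods. Thus each such method succeeds with probability at most $1/4$ on some realization of $f$. It follows that

$$N>\frac{\ell T}2\ge\frac{\log(1/\varepsilon)}{4\log\kappa}\prod_{i=1}^k\frac{mn_i}{100}.$$

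Since $m\ge\log\kappa/(Ck)$, the theorem follows. ∎

**REMARK 2.3.** By (2.2), a lower bound of the same form holds for finding a point with $|Df(z)|\le\varepsilon$, or with $f(z)-f(z^*)\le\varepsilon$, provided that also $\varepsilon\le\kappa^{-Ck}$.

**REMARK 2.4.** Some lower bound on $\kappa$ in terms of $n$ is necessary in Theorem 2.2. Indeed, (2.2) gives $f-f(z^*)\le\kappa^{Ck}|Df|^2$, so gradient descent needs only $\kappa^{Ck}\log(1/\varepsilon)$ queries in any dimension. We do not claim that the threshold $n^{C_0k^2}$ is optimal.

The class places no uniform bound on derivatives of order three or higher. Nor does it impose the stagewise additive structure of dynamic programming. The theorem makes no assertion about those subclasses.

## 3. Problem II: Well-conditioned scalar phases.

Write $N_n(\kappa,\varepsilon)=N(1,\dots,1;\kappa,\varepsilon)$ for $n$ scalar blocks. We replace each ill-conditioned phase by a chain of well-conditioned ones. Chains of squares are a familiar device for removing large coefficients (cf. [5]). Here we must check that every marginal function stays well conditioned. This is a Schur complement computation of the kind used in [13, §3].

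**LEMMA 3.1.** *If $J\ge1$ and $n\ge k(J+1)$, then*

$$N_n(20,2^{-n})\ge N_k(2^J,2^{-J}).$$

**PROOF.** Let $\kappa=2^J$, and let $f\in\mathcal F(1,\dots,1;\kappa)$ have $k$ variables. Introduce scalar variables $u_{i,t}$ for $1\le i\le k$ and $0\le t\le J$. Put

$$\tilde f(u)=f\Bigl(\frac{u_{1,0}}\kappa,\dots,\frac{u_{k,0}}\kappa\Bigr)+\frac12\sum_{i=1}^k\sum_{t=0}^{J-1}(u_{i,t}-2u_{i,t+1})^2.$$

We eliminate the variables in lexicographic order. With $Y=(u_{i+1,0},\dots,u_{k,0})$, define

$$E_{i,0}(v,Y)=\phi_{i-1}(v/\kappa,Y/\kappa),\qquad E_{i,t+1}(v,Y)=\min_w\bigl\{E_{i,t}(w,Y)+\tfrac12(w-2v)^2\bigr\}.$$

Then $\min_vE_{i,J}(v,Y)=\phi_i(Y/\kappa)$. Hence, just before $u_{i,t}$ is eliminated, the marginal function is $E_{i,t}(u_{i,t},Y)$ plus the quadratic terms of $\tilde f$ with index $(i,t)$ or later.

Write

$$D^2E_{i,t}=\begin{pmatrix}\alpha_t&\beta_t^\top\\ \beta_t&M_t\end{pmatrix}.$$

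By (1.2), we have $\kappa^{-2}\le\alpha_0\le\kappa^{-1}$, $|\beta_0|\le\kappa^{-1}$ and $\|M_0\|\le\kappa^{-1}$. The Schur complement formula gives

$$\alpha_{t+1}=\frac{4\alpha_t}{1+\alpha_t},\qquad\beta_{t+1}=\frac{2\beta_t}{1+\alpha_t},\qquad M_{t+1}=M_t-\frac{\beta_t\beta_t^\top}{1+\alpha_t},$$

where the right sides are evaluated at the minimizing $w$. By induction, all these minimizations are strongly convex, and for $t\le J$ we have everywhere

$$0<\alpha_t\le4,\qquad\frac1{\alpha_t}\le\frac{\kappa^2}{4^t}+\frac13,\qquad|\beta_t|\le\frac{2^t}\kappa\le1,\qquad\|M_t\|\le\frac1\kappa+\sum_{l<t}\frac{4^l}{\kappa^2}\le1.$$

Thus $\|D^2E_{i,t}\|\le5$. The remaining quadratic terms have a Hessian of norm at most $9$. So every marginal function has a Hessian of norm at most $14$.

The second derivative in the variable being eliminated is $1+\alpha_t$ if $t<J$, and $\alpha_J\ge3/4$ if $t=J$. Therefore $\frac43\tilde f$ satisfies (1.2) with the constant $20$.

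The minimum point of $\tilde f$ has the coordinates $2^{-t}\kappa x_i^*$, and its norm is at most $2\kappa$. It follows that

$$u\mapsto\tfrac43(2\kappa)^{-2}\tilde f(2\kappa u)$$

belongs to $\mathcal F(1,\dots,1;20)$. The coordinate $(i,0)$ of its minimum point is $x_i^*/2$. If $n>k(J+1)$, add a term $v^2/2$ for each further variable $v$.

One query to the new function can be answered by one query to $f$. An approximation to its minimum point within $2^{-n}\le2^{-J-1}$ yields an approximation to $z^*$ within $2^{-J}$. ∎

**THEOREM 3.1.** *For all sufficiently large $n$,*

$$N_n(20,2^{-n})\ge2^{n^{1/3}}.$$

*For the convex members of the same class, $O(n^2)$ queries suffice.*

**PROOF.** For $k\ge3$ put $J=\lceil C_0k^2\log_2k\rceil$. Theorem 2.2 gives

$$N_k(2^J,2^{-J})\ge\Bigl(\frac{J\log2}{C_0k}\Bigr)^k\ge k^k.$$

Take the largest $k$ with $k(J+1)\le n$. Then $k\ge C^{-1}(n/\log n)^{1/3}$, and hence $k^k\ge2^{n^{1/3}}$ for large $n$. Lemma 3.1 proves the first assertion. The second follows from Remark 2.1. ∎

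**REMARK 3.1.** Each function used in Theorem 3.1 has a unique stationary point. It can be minimized by $n$ nested scalar problems whose second derivatives lie everywhere in $[1,20]$. For this class, Theorem 2.1 gives the upper bound $2^{O(n\log n)}$. We have not determined the true rate between the two bounds.
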